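# Average locality of Matérn splines and kriging for arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splines and kriging predictors are defined through all of the data, yet they are routinely computed from a few nearby observations. The usual justifications require observation points that are evenly spread or follow a special pattern. This article removes that requirement for the Matérn family, in every dimension d and for every smoothness ν, range and set of independent error variances. For any finite design, each observation can be predicted from at most k others with an average loss of efficiency of at most C/k, where C depends only on d and ν. When ν is an integer, the bound is multiplied by a logarithm of the ratio of the largest to the smallest distance between points. For nearest neighbors it is also multiplied by the number of scales in the design. Corresponding bounds hold for Vecchia's likelihood approximation under any ordering, with a logarithmic factor, and for windowed spline fits, including thin plate splines in the plane. No choice of k predictors improves the order 1/k for all designs. If d ≥ 2 and ν > 1, this remains true without measurement error.

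*Key words and phrases.* Screening effect, kriging, thin plate spline, nearest neighbors, Vecchia approximation, irregular design.

## 1. Introduction

Suppose that a surface θ is observed at distinct points $x_1,\dots,x_n\in\mathbb R^d$,

$$Y_i=\theta(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

with independent errors of mean zero and variances $\tau_i^2\ge0$. Fix $\nu>0$ and $\kappa>0$, put $s=\nu+d/2$, and measure roughness by

$$\|g\|^2=\int(\kappa^2+|\omega|^2)^s|\hat g(\omega)|^2\,d\omega. \tag{1.2}$$

When the errors have a common variance $\tau^2>0$, the Matérn spline $\hat\theta$ minimizes

$$\sum_{i=1}^n(Y_i-g(x_i))^2+\tau^2\|g\|^2. \tag{1.3}$$

For integer $s=m$, the limit $\kappa\to0$ gives the smoothing spline of order m when $d=1$ and the thin plate spline when $d=2$. The same estimate is the kriging predictor for a Gaussian field with Matérn covariance [Wahba (1990)].

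Nothing in (1.3) says that distant observations are unimportant, but much practice depends on it. Examples are kriging in a moving window, the likelihood approximation of Vecchia (1988), and the nearest neighbor processes of Datta, Banerjee, Finley and Gelfand (2016). In spatial statistics the property is called the screening effect.

On an interval, Silverman (1984) identified an equivalent kernel for the smoothing spline. Nychka (1995) proved a finite sample exponential bound on the weights, assuming that the design is close to a distribution with positive density and that the equivalent kernel has an exponential envelope. In higher dimensions, exponential bounds are known for quasi-uniform points [Hangelbroek, Narcowich and Ward (2010)]. Stein (2002, 2011) studied screening on lattices and for particular shrinking configurations, and gave examples in which it fails.

The closest results for likelihoods are those of Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021). They obtain exponential accuracy for Green's functions of elliptic operators of integer order under a coarse-to-fine ordering, with constants that depend on the homogeneity of the design. Recent risk bounds for Matérn and related estimates also assume a quasi-uniform design or a density bounded above and below [Sanz-Alonso (2026), Hou and Li (2026)].

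Observations along roads, ship tracks or boreholes do not meet these conditions, and neither do strongly clustered samples. This article determines what is left of locality when nothing is assumed about the design. A bound at each individual point is then impossible. However, for the Matérn family, all the data outside a ball affect the observations in the concentric ball of half the radius through a bounded number of effective dimensions. The bound depends only on d and ν. It leads to an average loss of order $1/k$ for methods that use k observations at a time, apart from the logarithmic and scale factors stated in Section 2. This order is attained, so the exponential rates for regular designs do not extend to general ones.

*Origin of the methods.* The main estimate is a Caccioppoli inequality, proved by the usual iteration over nested cutoff functions. Bebendorf and Hackbusch (2003) used such inequalities to find low rank blocks in the inverses of finite element matrices. Angleitner, Faustmann and Melenk (2023) did the same for radial basis interpolation of integer order, with bounds involving the smallest spacing. Here the estimate is made in the normalization of correlations, where the design drops out. Passing from groups of observations to single ones requires a second result, a uniform bound on the matrix of partial correlations.

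*Outline.* Section 2 states the results, and Section 3 expresses prediction errors in a Hilbert space. The two basic inequalities are proved in Sections 4 and 5 and applied in Section 6. Section 7 constructs the unfavorable designs. Section 8 lists what remains open.

## 2. Main results

### 2.1. Definitions and assumptions

Throughout, θ is a centered Gaussian field with covariance

$$K(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(\kappa^2+|\omega|^2)^{-s}\,d\omega,$$

and the errors are Gaussian and independent of θ. A multiplicative constant in K can be absorbed in the $\tau_i$. The $n\ge2$ distinct points, their order, the error variances and κ are arbitrary. The letter C denotes constants that depend **only on d and ν**.

Let Q be the inverse of the covariance matrix of Y, and write $[i]=\{1,\dots,i\}$. For $A\subset[n]$, let $v(i|A)$ be the variance of $Y_i$ given $\{Y_j:j\in A,\ j\ne i\}$. The loss of efficiency from predicting $Y_i$ with the observations in A is

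$$\operatorname{loss}(i,A)=1-\frac{v(i|[n])}{v(i|A)}.$$

Vecchia's approximation replaces the density of Y by $\prod_ip(y_i|y_{N_i})$, where $N_i\subset[i-1]$. The Kullback–Leibler divergence from the true density to this approximation is

$$\mathrm{KL}=\frac12\sum_{i=1}^n\log\frac{v(i|N_i)}{v(i|[i])}.$$

For a common error variance $\tau^2>0$, let $S=I-\tau^2Q$ be the smoother matrix, so that $\hat\theta(x_i)=\sum_jS_{ij}Y_j$. Then $E(\hat\theta(x_i)-\theta(x_i))^2=\tau^2S_{ii}$, and $\operatorname{tr}S$ is the number of degrees of freedom. The smoother matrix computed from the observations in $W\subset[n]$ alone is $S^W$, extended by zero.

Let q be the smallest and $q\Delta$ the largest distance between design points. Put

$$\beta=\begin{cases}1,&\nu\text{ not an integer},\\ 1+\log\Delta,&\nu\text{ an integer}.\end{cases}$$

**Definition.** A *separated pair* $(E,O)$ with radius $r>0$ and gap $0<\delta\le1$ consists of the sets $\{|x-z|\le r\}$ and $\{|x-z|\ge(1+\delta)r\}$, in either order, for some center z.

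Predictions will be made in E, and the observations in O will be omitted.

### 2.2. The two basic inequalities

**Theorem 2.1.** *There is a $\gamma>0$ depending only on d and ν such that the following hold for every separated pair. Put $\mathcal I=\{i:x_i\in E\}$ and $W=\{j:x_j\notin O\}$.*

(i) *The squared canonical correlations between the observations in E and those in O, conditional on the observations in the gap, have sum at most $C\delta^{-\gamma}$.*

(ii) $\displaystyle\sum_{i\in\mathcal I}\operatorname{loss}(i,W)\le C\beta\delta^{-\gamma}$.

(iii) *For a common positive error variance,* $\displaystyle\sum_{i\in\mathcal I}(S^W_{ii}-S_{ii})\le C\delta^{-\gamma}$.

(iv) $\displaystyle\sum_{i\in\mathcal I}\log\frac{v(i|W\cap[i])}{v(i|[i])}\le C\delta^{-\gamma}+C\log\Big(2+\frac1{\kappa r}\Big)$.

All the summands are nonnegative, and the bounds do not involve the number of observations. Part (ii) rests on the next theorem. It says that the observations cannot be tied together by one nearly exact linear relation in which many of them are indispensable.

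**Theorem 2.2.** *For every $c\in\mathbb R^n$,* $\;c^TQc\le C\beta\sum_iQ_{ii}c_i^2$.

### 2.3. Prediction and likelihood from k observations

For $1\le k<n$, let $r_i$ be the distance from $x_i$ to its kth nearest neighbor. Let L be the number of intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$, that contain some $r_i$. Thus $L\le2+\log_2(\max r_i/\min r_i)$. The constant $k_0$ below depends only on d.

**Theorem 2.3.** (i) *For $k\ge k_0$ there are windows $W_i\ni i$ with at most k elements, determined by the locations, k and ν, such that*

$$\frac1n\sum_{i=1}^n\operatorname{loss}(i,W_i)\le\frac{C\beta}k.$$

*Under every ordering, the conditioning sets $N_i=W_i\cap[i-1]$ give*

$$\mathrm{KL}\le\frac{Cn}k\log\Big(2+\frac1{\kappa q}\Big).$$

(ii) *Let $1\le k<n$. If $A_i$ consists of the k nearest neighbors of $x_i$, then*

$$\frac1n\sum_{i=1}^n\operatorname{loss}(i,A_i)\le\frac{C\beta L}k.$$

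*Under every ordering, conditioning on the k nearest predecessors, or on all of them when $i\le k$, gives*

$$\mathrm{KL}\le\frac{CnL}k\log\Big(2+\frac1{\kappa\min_ir_i}\Big).$$

For $k<k_0$ the first bound in (i) is trivial, since a loss is at most 1.

Part (ii) also covers prediction at a new random location. Take equal error variances, and draw the points independently from a compactly supported law under which balls of radius t have probability $O(t^a)$, uniformly, for some $a>0$. The law may be concentrated on curves or fractals. Then $P(q<t)=O(n^2t^a)$, so $E(1+\log\Delta)^2=O(\log^2n)$. By exchangeability, the expected loss in predicting $Y_n$ from its k nearest neighbors is $O(\log n/k)$, or $O(\log^2n/k)$ for integer ν.

### 2.4. Local spline fits

For noisy data, the size of a window is better measured in degrees of freedom. In this form there is no logarithm for any ν.

**Theorem 2.4.** *Suppose that the errors have a common positive variance, and let $k\ge k_0$. There are windows $W_i\ni i$, each cut out of the design by finitely many spheres, with $\sum_{j\in W_i}S_{jj}\le k$ and*

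$$\sum_{i,j}(S^{W_i}_{ij}-S_{ij})^2\ \le\ \sum_i(S^{W_i}_{ii}-S_{ii})\ \le\ \frac Ck\operatorname{tr}S. \tag{2.1}$$

*The same statement holds for smoothing splines of any order $m\ge1$ on the line and thin plate splines of any order $m\ge2$ in the plane, with any positive smoothing parameter and with C depending only on m.*

Thus, in the Gaussian model, the local fits have total mean squared error at the design points at most $1+C/k$ times that of the global fit. Inequality (2.1) itself is a deterministic statement about the weights. In particular, the squared weights falling outside the windows sum to at most $C\operatorname{tr}S/k$.

### 2.5. Sharpness

**Theorem 2.5.** *Let $d\ge2$, $\nu>1$, $\kappa>0$ and $\tau_i=0$ for all i. For every $k\ge1$ there are arbitrarily large designs, with $L\le C$, such that:*

(i) *$\operatorname{loss}(i,A)\ge1/(40k)$ for every i and every set A of at most k other observations;*

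(ii) *$\mathrm{KL}\ge n/(160(\nu+2)k)$ for every ordering and all conditioning sets of size at most k.*

*If a common positive error variance may be chosen, the same conclusions hold for all $d\ge1$ and $\nu>0$.*

For noninteger ν, the best average loss achievable with k predictors is therefore of exact order $1/k$ in the worst case over designs and error variances.

## 3. A Hilbert space representation of prediction errors

Let H be the space with norm (1.2), using the unitary Fourier transform. Its reproducing kernel is K. On $\mathcal H=H\oplus\mathbb R^n$, with elements $F=(g,u)$, define

$$y_j(F)=g(x_j)+\tau_ju_j=\langle F,f_j\rangle.$$

The representers $f_j$ are linearly independent, and their Gram matrix is the covariance matrix of Y. Hence, for $i\notin A$, $v(i|A)$ is the squared distance from $f_i$ to $\operatorname{span}\{f_j:j\in A\}$, and

$$c^TQc=\min\{\|F\|^2:y_j(F)=c_j\text{ for all }j\}, \tag{3.1}$$

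$$1/v(i|A)=\min\{\|F\|^2:y_i(F)=1,\ y_j(F)=0\text{ for }j\in A\}. \tag{3.2}$$

**Lemma 3.1.** *Let $N\subset A$ and $i\notin A$. Let e be the normalized residual of $f_i$ from $\operatorname{span}\{f_j:j\in A\}$. Then*

$$1-\frac{v(i|A)}{v(i|N)}=\sup\big\{\langle e,F\rangle^2:\|F\|\le1,\ y_j(F)=0\text{ for }j\in N\cup\{i\}\big\}.$$

*Proof.* Let $e'$ be the normalized residual for N. Since e is orthogonal to $f_j$ for $j\in N$, its projection on $\operatorname{span}\{f_j:j\in N\cup\{i\}\}$ is $\langle e,e'\rangle e'$. Moreover $\langle e,e'\rangle^2=v(i|A)/v(i|N)$. The supremum is the squared norm of the complementary projection. □

These facts hold for any linearly independent vectors in a Hilbert space. What is special here is that a smooth function φ acts by $M_\phi(g,u)=(\phi g,(\phi(x_j)u_j)_j)$, and

$$y_j(M_\phi F)=\phi(x_j)\,y_j(F). \tag{3.3}$$

Multiplication therefore preserves the vanishing of an observation, wherever that observation is located.

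Finally, $r^{-\nu}\theta(z+r\,\cdot)$ is a Matérn field with parameter $\kappa r$. The norm of $g(z+r\,\cdot)$ for that parameter is $r^\nu\|g\|$. Since no constant will depend on κ, any given ball may be taken to be the unit ball B.

## 4. Proof of Theorem 2.1

Take $z=0$ and $r=1$. When κ is small, a function of small norm may be close to a large polynomial on B, and cutting it off is then expensive. This difficulty is removed by adding a fixed number of artificial observations. After that, multiplication by a cutoff function is nearly self-adjoint, and (3.3) forces the prediction residuals to be nearly local.

### 4.1. Preliminary lemmas

Let $p_1,\dots,p_D$ be an orthonormal basis in $L_2(B)$ of the polynomials of degree less than $\lceil s\rceil$. Put

$$\mu(g)^2=\sum_{b=1}^D\Big(\int_Bgp_b\Big)^2,\qquad \Lambda(\omega)=(1+\kappa^2+|\omega|^2)^{1/2},\qquad \|g\|_*=\|\Lambda^s\hat g\|_{L_2}.$$

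Then $\|g\|\le\|g\|_*$. Since $\Lambda(\xi)\le(1+|\xi-\omega|)\Lambda(\omega)$, Young's inequality gives

$$\|\phi g\|_*\le C\|g\|_*\int(1+|\omega|)^s|\hat\phi(\omega)|\,d\omega. \tag{4.1}$$

**Lemma 4.1.** *For $\psi\in C_c^\infty$ there is a constant $C_\psi$, independent of κ, such that for all $g\in H$,*

$$\|\psi g\|_*+\int|g(y)|(1+|y|)^{-d-2s}\,dy\le C_\psi\big(\|g\|+\mu(g)\big).$$

This Poincaré inequality is proved in Appendix A.

Introduce the artificial observations $\Pi_b=\int_B\theta p_b+\zeta_b$, where the $\zeta_b$ are standard normal and independent of everything else. Enlarge $\mathcal H$ to triples $F=(g,u,a)$ with $a\in\mathbb R^D$, and set

$$\mathcal H^0=\Big\{F:\int_Bgp_b+a_b=0,\ 1\le b\le D\Big\}.$$

The covariance of Y given Π is the Gram matrix of the representers of the $y_j$ on $\mathcal H^0$, and it is nonsingular. Section 3 thus applies in $\mathcal H^0$ to the variances $v^0(i|A)$ obtained by conditioning also on Π. On $\mathcal H^0$ we have $\mu(g)\le\|F\|$.

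If φ is constant on B, let $M_\phi$ multiply a by that constant. Then $M_\phi$ preserves $\mathcal H^0$. All operators and adjoints in this section are taken on $\mathcal H^0$.

Fix a smooth $\eta:[0,\infty)\to[0,1]$ that is 0 on $[0,3/4]$ and 1 on $[1,\infty)$. For $l\ge0$ define

$$\epsilon_l=\delta2^{-l},\qquad\eta_l(x)=\eta\big(\operatorname{dist}(x,E)/\epsilon_l\big),\qquad M_l=M_{\eta_l},\qquad R_l=M_l-M_l^*.$$

Each $\eta_l$ is smooth, vanishes on E and equals 1 on O. The supports of $\eta_l$ and $1-\eta_{l+1}$ are at least $\epsilon_l/4$ apart, and one of them lies in $\{|x|\le2\}$. Write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 4.2.** *There is a $\gamma_0>0$, depending only on d and ν, such that $\|M_l\|\le C\epsilon_l^{-\gamma_0}$ and, for every $0<\alpha<1$,*

$$R_l=A_lM_{l+1}+T_l,\qquad\|A_l\|\le\alpha,\qquad\|T_l\|_{\rm HS}\le C\alpha^{-d/2}\epsilon_l^{-\gamma_0}.$$

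*Proof.* Fix a smooth $\psi$ with values in $[0,1]$ that equals 1 for $|x|\le3$ and 0 for $|x|\ge4$. Let φ be $\eta_l$ minus its value at infinity. It is supported in $\{|x|\le2\}$, and

$$|\hat\phi(\omega)|\le a_l(1+|\omega|)^{-s-d-2},\qquad a_l=C\epsilon_l^{-\lceil s\rceil-d-2}\ge1.$$

By (4.1) and Lemma 4.1, $\|\phi g\|\le\|\phi\psi g\|_*\le Ca_l\|F\|$. This bounds $\|M_l\|$.

*Step 1: separated supports.* If $g_1,g_2\in H$ have supports a positive distance apart, then

$$\langle g_1,g_2\rangle=\iint g_1(x)\,\Phi(x-y)\,g_2(y)\,dx\,dy,\qquad|\Phi(x)|\le C|x|^{-d-2s}. \tag{4.2}$$

For integer s this holds with $\Phi=0$. Otherwise use

$$\lambda^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-t\lambda}-\sum_{0\le j<s}\frac{(-t\lambda)^j}{j!}\Big)\frac{dt}{t^{1+s}},\qquad\lambda=\kappa^2+|\omega|^2.$$

The polynomial terms are differential operators and contribute nothing to the inner product. What remains is

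$$\Phi(x)=\frac1{\Gamma(-s)}\int_0^\infty e^{-\kappa^2t}(4\pi t)^{-d/2}e^{-|x|^2/4t}\frac{dt}{t^{1+s}},$$

which obeys the stated bound.

Now let χ and χ′ be smooth, bounded by 1 and constant outside a compact set. Suppose that χ is supported in $\{|x|\le2\}$ and that the supports are at least ε apart, where $0<\epsilon\le1$. For x in the support of χ, Lemma 4.1 shows that the functional

$$F'\mapsto\int\Phi(x-y)\chi'(y)g'(y)\,dy$$

has norm at most $C\epsilon^{-d-2s}$. Integrating the squared norm over x shows that these functionals define an operator into $L_2(\operatorname{supp}\chi)$ with Hilbert–Schmidt norm at most $C\epsilon^{-d-2s}$. Also $\|\chi g\|_{L_2}\le C\|F\|$. Therefore

$$\text{the form }(F,F')\mapsto\langle\chi g,\chi'g'\rangle\text{ has Hilbert–Schmidt norm at most }C\epsilon^{-d-2s}. \tag{4.3}$$

*Step 2: the commutator.* The coordinates u and a cancel in $R_l$, so

$$\begin{aligned}\langle R_lF,F'\rangle&=\langle\phi g,g'\rangle-\langle g,\phi g'\rangle\\&=\big[\langle\phi\psi g,\psi g'\rangle-\langle\psi g,\phi\psi g'\rangle\big]+\langle\phi g,(1-\psi)g'\rangle-\langle(1-\psi)g,\phi g'\rangle.\end{aligned}$$

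By (4.3), the last two forms have Hilbert–Schmidt norm at most C. With $w(\omega)=(\kappa^2+|\omega|^2)^s$, the bracket equals

$$(2\pi)^{-d/2}\iint\hat\phi(\xi-\omega)\,\big(w(\xi)-w(\omega)\big)\,\widehat{\psi g}(\omega)\,\overline{\widehat{\psi g'}(\xi)}\,d\omega\,d\xi.$$

Because $s>1/2$, we have $|\nabla w|\le2s\Lambda^{2s-1}$. Hence

$$|w(\xi)-w(\omega)|\le2s(1+|\xi-\omega|)^{s+1}\Lambda(\xi)^s\Lambda(\omega)^{s-1}.$$

The bracket is thus an integral form in $\Lambda^s\widehat{\psi g}$ and $\Lambda^s\widehat{\psi g'}$ whose kernel is bounded by

$$Ca_l(1+|\xi-\omega|)^{-d-1}(1+|\omega|)^{-1}.$$

By Lemma 4.1, the map $F\mapsto\Lambda^s\widehat{\psi g}$ into $L_2$ has norm at most C. For $\rho\ge1$, the part of the form with $|\omega|>\rho$ has operator norm at most $Ca_l/\rho$. The part with $|\omega|\le\rho$ has Hilbert–Schmidt norm at most $Ca_l\rho^{d/2}$. Taking $\rho=Ca_l/\alpha$ gives

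$$R_l=A_l+B_l,\qquad\|A_l\|\le\alpha,\qquad\|B_l\|_{\rm HS}\le C\alpha^{-d/2}a_l^{1+d/2}.$$

*Step 3.* Since $\eta_l(1-\eta_{l+1})=0$, we have $R_l(I-M_{l+1})=-M_l^*(I-M_{l+1})$. The form of this operator is $-\langle(1-\eta_{l+1})g,\eta_lg'\rangle$, to which (4.3) or its transpose applies. The lemma follows with $T_l=B_lM_{l+1}+R_l(I-M_{l+1})$. □

**Lemma 4.3.** *Under every ordering,*

$$\sum_{i\in\mathcal I}\log\frac{v^0(i|W\cap[i])}{v^0(i|[i])}\le C\delta^{-4\gamma_0}.$$

*Proof.* Denote the ratio by $t_i\ge1$. Let $e_1,\dots,e_n$ be the orthonormal vectors obtained by applying Gram–Schmidt to the representers in $\mathcal H^0$. Fix $i\in\mathcal I$ and put

$$\mathcal N_i=\{F\in\mathcal H^0:y_j(F)=0\text{ for }j\le i\}.$$

Then $e_i\perp\mathcal N_i$, and $y_j(e_i)=0$ for $j<i$. Since $\eta_l(x_i)=0$, (3.3) shows that $M_l^2e_i\in\mathcal N_i$. Consequently

$$\|M_le_i\|^2=\langle e_i,M_l^2e_i\rangle+\langle R_le_i,M_le_i\rangle=\langle R_le_i,M_le_i\rangle,$$

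and so

$$\|M_le_i\|\le\|R_le_i\|. \tag{4.4}$$

Combine this with Lemma 4.2, taking $\alpha=2^{-\gamma_0-1}$:

$$\|R_le_i\|\le\alpha\|R_{l+1}e_i\|+\|T_le_i\|.$$

As $\alpha^l\|R_l\|\to0$, iteration gives $\|R_0e_i\|\le\sum_l\alpha^l\|T_le_i\|$. The operators $T_l$ do not depend on i, and the $e_i$ are orthonormal. By Minkowski's inequality,

$$\Big(\sum_{i\in\mathcal I}\|R_0e_i\|^2\Big)^{1/2}\le\sum_l\alpha^l\|T_l\|_{\rm HS}\le C\delta^{-\gamma_0}. \tag{4.5}$$

Suppose next that $y_j(F)=0$ for all $j\in W\cap[i]$. Since $1-\eta_0$ vanishes on O, we have $F-M_0F\in\mathcal N_i$. Therefore

$$\langle e_i,F\rangle=\langle e_i,M_0F\rangle=\langle M_0e_i,F\rangle-\langle R_0e_i,F\rangle.$$

Lemma 3.1 and (4.4) now give $1-1/t_i\le4\|R_0e_i\|^2$.

Finally, apply $I-M_0$ to the minimizer in (3.2) for the set $W\cap[i-1]$. The result is feasible for the set $[i-1]$, so $t_i\le\|I-M_0\|^2\le C\delta^{-2\gamma_0}$. Since $\log t_i\le t_i(1-1/t_i)$, the lemma follows from (4.5). □

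### 4.2. Completion of the proof

Set $\gamma=4\gamma_0$.

(i) Let V be the covariance of $Y_{\mathcal I}$ given $Y_{W\setminus\mathcal I}$, and let U be its covariance given all the other observations. The sum of the squared conditional canonical correlations is

$$G=\operatorname{tr}V^{-1}(V-U).$$

Let $V^0$ and $U^0$ be the same matrices when Π is also given. In the positive semidefinite order, $U\succeq U^0$ and $V\succeq V^0\succeq U^0$. The matrix $V-V^0$ has rank at most D. Using $1-t\le-\log t$, we obtain

$$G\le\operatorname{tr}V^{-1}(V-V^0)+\operatorname{tr}(V^0)^{-1}(V^0-U^0)\le D+\log\frac{\det V^0}{\det U^0}.$$

Order the observations with $\mathcal I$ last. The final logarithm is then the sum in Lemma 4.3, which proves (i).

(ii) The diagonal entries of $U^{-1}$ and $V^{-1}$ are $1/v(i|[n])$ and $1/v(i|W)$. Put $X=U^{-1}-V^{-1}\succeq0$, so that $G=\operatorname{tr}UX$. Since $U^{-1}$ is a principal block of Q, Theorem 2.2 gives $\operatorname{diag}(U^{-1})^{-1}\preceq C\beta U$. (That theorem is proved in Section 5 without using the present one.) Hence

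$$\sum_{i\in\mathcal I}\operatorname{loss}(i,W)=\operatorname{tr}\big(\operatorname{diag}(U^{-1})^{-1}X\big)\le C\beta G.$$

(iii) Here $U\succeq\tau^2I$, and the sum equals $\tau^2\operatorname{tr}X\le\operatorname{tr}UX=G$.

(iv) Since $v(i|[i])\ge v^0(i|[i])$, the sum exceeds that of Lemma 4.3 by at most

$$\sum_{i\in W}\log\frac{v(i|W\cap[i])}{v^0(i|W\cap[i])}=\log\frac{\det\operatorname{Cov}(Y_W)}{\det\operatorname{Cov}(Y_W|\Pi)}=\log\frac{\det\operatorname{Cov}(\Pi)}{\det\operatorname{Cov}(\Pi|Y_W)}.$$

The last denominator is at least 1. Each $\Pi_b$ has variance at most $1+C\kappa^{-2\nu}$, because $K(0)$ is a multiple of $\kappa^{-2\nu}$. The excess is thus at most $C\log(2+1/\kappa)$. Undoing the scaling replaces κ by $\kappa r$. □

## 5. Proof of the bound on partial correlations

Return to $\mathcal H=H\oplus\mathbb R^n$. The plan is to replace the cardinal functions of the design by functions of comparable norm whose supports have bounded overlap. Two estimates are needed.

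First, fix a smooth ψ supported in B with $0\le\psi\le1$ and $\psi(0)=1$. Lemma 4.1 and scaling give

$$\Big\|\psi\Big(\frac{\cdot-y}t\Big)g\Big\|\le C\Big(\|g\|+t^{-\nu}\sup_{|x-y|\le t}|g(x)|\Big). \tag{5.1}$$

**Lemma 5.1.** *For each z there is a linear map J from H to the polynomials of degree at most $\lfloor\nu\rfloor$ such that*

$$|g(x)-Jg(x)|\le C\beta^{1/2}|x-z|^\nu\|g\|\qquad\text{whenever }q/2\le|x-z|\le2q\Delta.$$

*Proof.* Take $z=0$. Define $Jg$ by replacing $e^{i\omega\cdot x}$ in the inversion formula with its Taylor polynomial of degree $\lfloor\nu\rfloor$. If ν is an integer, omit the term of degree ν for $|\omega|>1/(2q\Delta)$.

Put $t=|\omega||x|$. For noninteger ν, the error in this replacement is at most $C\min(t^{\lfloor\nu\rfloor+1},t^{\lfloor\nu\rfloor})$. For integer ν, it is at most $Ct^{\nu+1}$ below the frequency threshold and $C\min(t^\nu,t^{\nu-1})$ above it. In both cases, the integral of the squared error against $|\omega|^{-2\nu-d}d\omega$ is at most $C\beta|x|^{2\nu}$. The Cauchy–Schwarz inequality completes the proof. □

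**Proof of Theorem 2.2.** By (3.1) there are unit vectors $G_i\in\mathcal H$ with $y_i(G_i)=Q_{ii}^{-1/2}$ and $y_j(G_i)=0$ for $j\ne i$.

Let $A=C_1\beta^{1/2}\ge1$, with $C_1$ chosen below. Call a radius ρ *admissible for i* if some $F=(g,u)$ satisfies the following three conditions:

- $\|F\|\le A$;
- $y_j(F)=y_j(G_i)$ for all j;
- $g(x)=0$ for $|x-x_i|>\rho$, and $u_j=0$ for $|x_j-x_i|>\rho$.

The radius ∞ is admissible. Let $\rho_i$ be the least admissible radius in $\{2^lq/20:l\ge0\}\cup\{\infty\}$, and let $F_i$ be a corresponding vector.

Let $D'$ be the dimension of the polynomial space in Lemma 5.1. Choose $b=b(d)\ge2$ so that every bounded set is a union of b subsets with at most one quarter of its diameter. We claim that

$$\text{no point }x\text{ lies in }b^{D'+2}\text{ of the balls }\{|\cdot-x_i|\le\rho_i\}. \tag{5.2}$$

Suppose otherwise, and let $E_0$ be the set of centers of the balls containing x. For $0\le l\le D'+1$, choose $E_{l+1}\subset E_l$ with $|E_{l+1}|\ge|E_l|/b$ and $\operatorname{diam}E_{l+1}\le\frac14\operatorname{diam}E_l$. One endpoint of a diameter of $E_l$ is at distance at least $\frac14\operatorname{diam}E_l$ from $E_{l+1}$. Call it $x_{i_l}$.

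Pick $z\in E_{D'+2}$ and put $t_l=|x_{i_l}-z|$, so that $q\le t_l\le\operatorname{diam}E_l$. For $l\ne l'$,

$$|x_{i_l}-x_{i_{l'}}|\ge\tfrac14\max(t_l,t_{l'}).$$

The closed balls with centers $x_{i_l}$ and radii $t_l/10$ are therefore disjoint. Keep $D'+1$ of them that do not contain x. For these,

$$\rho_{i_l}\ge|x-x_{i_l}|>t_l/10\ge q/10. \tag{5.3}$$

Apply the map J at z to the H components of the $D'+1$ vectors $G_{i_l}$. The images are linearly dependent. So there is a combination $F=(g,u)=\sum_la_lG_{i_l}$ with $Jg=0$, all $|a_l|\le1$, and $a_l=1$ for some l. Fix this l. Then $\|F\|\le D'+1$, and Lemma 5.1 gives $|g|\le C\beta^{1/2}t_l^\nu$ on the ball of radius $t_l/20$ about $x_{i_l}$.

Multiply F by $\psi(20(\cdot-x_{i_l})/t_l)$. This cutoff vanishes at the other selected points. By (3.3), the product has the same observations as $G_{i_l}$. By (5.1), its norm is at most $C\beta^{1/2}$, where C does not involve $C_1$. Take $C_1$ at least this large. Then $t_l/20$ is admissible for $i_l$, which contradicts (5.3) and the minimality of $\rho_{i_l}$. This proves (5.2).

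Uniformly in κ, the quantity $\|g\|^2$ is comparable to $\kappa^{2s}\int g^2$ plus

$$\sum_{|\alpha|=s}\int(\partial^\alpha g)^2\qquad\text{or}\qquad\sum_{|\alpha|=\lfloor s\rfloor}\iint\frac{(\partial^\alpha g(x)-\partial^\alpha g(y))^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy,$$

according to whether s is an integer or not. By (5.2), fewer than $2b^{D'+2}$ of the $F_i$ contribute to any one value of these integrands, or to any one coordinate $u_j$. The Cauchy–Schwarz inequality and (3.1) yield

$$c^TQc\le\Big\|\sum_ic_iQ_{ii}^{1/2}F_i\Big\|^2\le C\sum_ic_i^2Q_{ii}\|F_i\|^2\le C\beta\sum_iQ_{ii}c_i^2.\qquad\square$$

## 6. Proof of the bounds for local methods

### 6.1. Nearest neighbors

**Proof of Theorem 2.3(ii).** Fix $t=2^l$ and consider the points with $t\le r_i<2t$. Among them choose a maximal set of centers more than $t/4$ apart. The ball of radius $2t$ about each center contains more than k design points, and these balls have overlap bounded in terms of d. So there are at most $Cn/k$ centers.

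Every point under consideration is within $t/4$ of some center z. The open ball of radius $t/2$ about z then lies within distance $3t/4<r_i$ of $x_i$. Thus all the other design points in this ball are among the k nearest neighbors of $x_i$, and the earlier ones are among its k nearest predecessors. This holds however ties are broken.

Enlarging a conditioning set reduces both the loss and the divergence. Apply Theorem 2.1(ii) and (iv) with $E=\{|x-z|\le t/4\}$ and $\delta=1$. Summing over the centers and over the L values of t gives the result. □

The factor L cannot be dropped for nearest neighbors. Take $d=1$, $\nu=1/2$ and no errors, and let $\kappa\to0$, so that the prediction variances become those of Brownian motion. Place $k+1$ equally spaced points in $[-1,0]$, including the endpoints, and add the points $3,3^2,\dots,3^k$. For $l<k$, the k nearest neighbors of $3^l$ all lie to its left. If a and b are the adjacent gaps on its left and right, the limiting loss is $a/(a+b)\ge1/4$. So the average loss does not tend to zero as k grows. Stein, Chi and Welty (2004) observed in a related setting that some distant conditioning points can help.

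### 6.2. Dissection by spheres

The next lemma constructs better windows. The balanced sphere is a standard device in computational geometry [see Har-Peled (2011)], and the recursion follows the division of planar graphs in Frederickson (1987).

**Lemma 6.1.** *Give the points masses $m_i\in[0,1]$. Let $c(i;W',W)\ge0$ be defined for $i\in W'\subset W\subset[n]$, with $c(i;W,W)=0$ and*

$$c(i;W'',W)\le c(i;W'',W')+c(i;W',W).$$

*Suppose that, for every W and every separated pair with radius at least $q/2$,*

$$\sum_{i\in W,\ x_i\in E}c\big(i;\{j\in W:x_j\notin O\},W\big)\le A\delta^{-\gamma}.$$

*For $k\ge k_0$ there are windows $W_i\ni i$ of mass at most k, cut out by spheres and not depending on c, such that*

$$\sum_ic(i;W_i,[n])\le\frac{CA}k\sum_im_i.$$

*Proof.* Let $b_0$ closed balls of radius $1/2$ cover a closed ball of radius 2, and put $k_0=2b_0$.

Consider a set W of mass $m>k$. Take a smallest closed ball that contains mass at least $m/(2b_0)$ from W. Let z be its center and r its radius. It contains at least two points, so $r\ge q/2$. By minimality, the concentric ball of radius $2r$ contains mass less than $m/2$.

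Put $J=\lceil(m/k)^{1/(2\gamma)}\rceil$, and cut $(r,2r)$ into J open intervals of equal length. One of them, $(\rho-h,\rho+h)$ with $h=r/(2J)$, defines a shell of mass at most $m/J$. Split W into the overlapping sets

$$W'=\{j\in W:|x_j-z|<\rho+h\},\qquad W''=\{j\in W:|x_j-z|>\rho-h\}.$$

An index i whose current window is W passes to $W'$ if $|x_i-z|\le\rho$, and to $W''$ otherwise. These two moves correspond to separated pairs with radii at least r and gaps at least $1/(4J)$. Together they cost at most $CA(m/k)^{1/2}$. The masses of the new sets satisfy

$$m',\,m''\le\Big(1-\frac1{2b_0}\Big)m,\qquad m'+m''\le m\big(1+(m/k)^{-1/(2\gamma)}\big). \tag{6.1}$$

Start from $[n]$ and split until every set has mass at most k. This produces a finite binary tree. By subadditivity, it suffices to bound the total cost of the splits.

Give the root the share $\sum_im_i$. Divide the share of each node between its children in proportion to their masses. At a split, the ratio of mass to share is multiplied by $(m'+m'')/m$. Along any branch the masses of the internal nodes decrease geometrically and exceed k, so by (6.1) the product of these factors is at most C.

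A node of mass m therefore costs at most $CAk^{-1}(m/k)^{-1/2}$ times its share. Its share is the sum of the shares of the leaves below it. For each leaf, the sum of $(m/k)^{-1/2}$ over its ancestors is at most C. The total cost is thus at most $CAk^{-1}\sum_im_i$. □

**Proof of Theorem 2.3(i).** Take $m_i=1$. Apply Lemma 6.1 with each of the costs

$$1-\frac{v(i|W)}{v(i|W')}\qquad\text{and}\qquad\log\frac{v(i|W'\cap[i])}{v(i|W\cap[i])}.$$

The first is subadditive because $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$. The second is additive. Theorem 2.1, applied to the design indexed by W, supplies the hypothesis with $A=C\beta$ and $A=C\log(2+1/(\kappa q))$, respectively. Here we use that Δ does not increase when points are removed. □

**Proof of Theorem 2.4.** Take $m_i=S_{ii}$ and the additive cost $S^{W'}_{ii}-S^W_{ii}$. Theorem 2.1(iii) and Lemma 6.1 give the second inequality in (2.1).

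For the first, the local and global fits are nested conditional expectations of $\theta(x_i)$. Hence

$$\tau^2(S^W_{ii}-S_{ii})=\operatorname{Var}\Big(\sum_j(S^W_{ij}-S_{ij})Y_j\Big)\ge\tau^2\sum_j(S^W_{ij}-S_{ij})^2. \tag{6.2}$$

Appendix B shows that, for $s=m$ and $d\le2$, each $S^W$ converges as $\kappa\to0$ to the matrix of the smoothing or thin plate spline. Theorem 2.1(iii) and the inequality between the outer terms of (6.2) pass to the limit. Lemma 6.1 then applies to the limiting matrices. □

## 7. Designs that attain the bound

Measurement error is known to weaken screening. The construction below produces the same effect from exact observations that lie almost on a line. Nearly collinear sets were used in a related way by Fefferman, Israel and Luli (2014) to rule out Sobolev extension operators of bounded depth.

**Proof of Theorem 2.5.** Put $N=4k$. Suppose that $T_1,\dots,T_N$ have covariances $\sigma^2(1_{\{j=j'\}}+1/N)$. For $j\notin J$,

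$$\operatorname{Var}(T_j|T_J)=\sigma^2\Big(1+\frac1{N+|J|}\Big). \tag{7.1}$$

The relative loss from using at most k of the others, instead of at least $2k$, is therefore at least

$$1-\frac{1+1/(6k)}{1+1/(5k)}\ge\frac1{36k}. \tag{7.2}$$

We reproduce this covariance with exact observations.

*The design.* Let $p=\lfloor\nu\rfloor+1$, let $\mathbf e_1,\mathbf e_2$ be coordinate vectors, and put $z_j=j\ell\,\mathbf e_1$ for $1\le j\le N$. Cluster j consists of the $p+1$ points

$$z_j+bh^\nu\mathbf e_2,\qquad z_j+h\mathbf e_1,\quad\dots,\quad z_j+ph\,\mathbf e_1.$$

Call the observations there $Y_{j,0},\dots,Y_{j,p}$. We let $h\to0$ first and then $\ell\to0$. The constant $b>0$ is chosen below. Define

$$T_j=h^{-\nu}\sum_{a=0}^p(-1)^a\binom paY_{j,a},\qquad\xi_j=h^{-\nu}\sum_{a=0}^p(-1)^a\binom pa\theta(z_j+ah\mathbf e_1).$$

Since $\nu>1$, the field is mean square differentiable, and $T_j=\xi_j+b\,\partial_2\theta(z_j)+o(1)$ in mean square.

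On the first axis, θ has spectral density proportional to $(\kappa^2+\omega^2)^{-\nu-1/2}$. Since $p>\nu$, the substitution $t=h\omega$ shows that $\operatorname{Var}\xi_j$ tends to some $\sigma^2\in(0,\infty)$ and that the spectral mass of $\xi_j$ concentrates at frequencies of order $1/h$. So $\xi_j$ is asymptotically uncorrelated with every fixed variable. Since K is smooth away from 0, $\operatorname{Cov}(\xi_j,\xi_{j'})=O(h^{2p-2\nu})$ for $j\ne j'$. By reflection symmetry, the variables $\partial_2\theta(z_j)$ are independent of the field on the axis.

*The remaining information in a cluster.* Delete any one point from each cluster. For $0\le a<p$, let $U_{j,a}$ be the divided difference, with respect to the first coordinate, of the first $a+1$ remaining observations. The $U_{j,a}$ span the remaining observations, and together with $T_j$ they span the cluster. The displacement of $Y_{j,0}$ from the axis changes $U_{j,a}$ by $O(h^{\nu-a})$ in $L_2$.

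For $a<\nu$, it follows that $U_{j,a}\to\partial_1^a\theta(z_j)/a!$ in mean square. These limits are linearly independent.

If ν is an integer there is also the case $a=\nu$. Apart from a term bounded in $L_2$, $U_{j,\nu}$ has a transfer function bounded by $C\min(|\omega|^\nu,h^{-\nu})$ and comparable to $|\omega|^\nu$ when $h|\omega|$ is small. Its variance is thus of order $\log(1/h)$. Standardize it. For each fixed R, its spectral mass outside $R\le|\omega|\le1/(Rh)$ then tends to zero. It is therefore asymptotically uncorrelated with fixed variables and with every $\xi_{j'}$. By the smoothness of K away from 0, it is also asymptotically uncorrelated with the standardized $U_{j',\nu}$ for $j'\ne j$.

Hence, as $h\to0$, the covariance matrix of all the U and T variables has a nonsingular limit. In this limit the T variables are independent of the U variables, and

$$\operatorname{Cov}(T_j,T_{j'})=\sigma^21_{\{j=j'\}}+b^2\operatorname{Cov}\big(\partial_2\theta(z_j),\partial_2\theta(z_{j'})\big).$$

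Choose b so that $b^2\operatorname{Var}\partial_2\theta(0)=\sigma^2/N$. Now let $\ell\to0$. The variance of $T_j$, given $U_{j,\cdot}$ and all the clusters in a set $J\not\ni j$, tends to (7.1).

*The losses.* Let i be any observation in cluster j, and take it as the deleted point. Modulo $U_{j,\cdot}$, $Y_i$ is a nonzero multiple of $T_j$. A set of k observations meets at most k other clusters, and completing these clusters and the rest of cluster j only lowers the prediction variance. There are finitely many choices involved. So (7.2) shows, for small ℓ and then small h, that

$$1-\frac{v(i|A')}{v(i|A)}>\frac1{40k} \tag{7.3}$$

whenever $|A|\le k$ and $A'$ contains the rest of cluster j and at least $2k$ other complete clusters. Taking $A'=[n]$ proves (i).

Under any ordering, (7.3) applies with $A'=[i]$ to the last point of each of the last $2k$ clusters to be completed. Since $\log t\ge1-1/t$, these points contribute at least $1/40$ to KL. The design has $4k(p+1)\le4k(\nu+2)$ points, which proves (ii).

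The distances $r_i$ are all comparable to h if $k\le p$, and to $k\ell$ otherwise. Thus $L\le C$. To make n large, take any number of distant translates of this design. They become independent as their distances grow, so the strict inequalities (7.3) persist in each copy.

Finally, suppose errors are allowed, with d and ν arbitrary. Use the single points $z_j$ and put $\tau^2=NK(0)$. As $\ell\to0$, the observations themselves have the covariance that leads to (7.1), and the same argument applies. □

## 8. Scope and remaining questions

The bounds are averages over the design, and this cannot be avoided. Place one exact observation next to $n-1$ noisy ones of equal variance. As the points merge and $\kappa\to0$, its loss from using k of the others tends to $1-k/(n-1)$. For regular designs, the exponential bounds cited in Section 1 are stronger than the present ones wherever they apply.

Three questions are not settled here. The first is whether the logarithm in β is needed for integer ν. It enters only through Lemma 5.1. The second is the exact worst case rate for exact observations when $d=1$ or $\nu\le1$, where Theorem 2.5 gives no lower bound. The third concerns thin plate splines for $d\ge3$. They leave more polynomials unpenalized than the limit of the Matérn family does, and Theorem 2.4 does not cover them.

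## Appendix A

**Proof of Lemma 4.1.** Write $g=g_1+g_2$, where $g_1$ carries the frequencies $|\omega|>1$. Then $\|g_1\|_{L_2}\le\|g_1\|_*\le C\|g\|$. So $g_1$ satisfies both bounds, by (4.1) and the Cauchy–Schwarz inequality.

Put $\bar s=\lceil s\rceil$. For $|\alpha|=\bar s$,

$$\sup|\partial^\alpha g_2|\le C\int_{|\omega|\le1}|\omega|^s|\hat g(\omega)|\,d\omega\le C\|g\|.$$

Let P be the Taylor polynomial of $g_2$ at 0 of degree $\bar s-1$. Then

$$|\partial^\alpha(g_2-P)(y)|\le C\|g\|(1+|y|)^{\bar s}\qquad\text{for }|\alpha|\le\bar s.$$

It follows that $\|P\|_{L_2(B)}=\mu(P)\le\mu(g)+C\|g\|$. Therefore

$$|\partial^\alpha g_2(y)|\le C\big(\|g\|+\mu(g)\big)(1+|y|)^{\bar s}\qquad\text{for }|\alpha|\le\bar s.$$

Since $s>1/2$, we have $\bar s<2s$, and the bound on the weighted integral follows. The same estimate bounds the ordinary Sobolev norm $\|\psi g_2\|_{W_2^{\bar s}}$. Finally,

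$$\|\psi g_2\|_*\le C\|\psi g_2\|_{W_2^{\bar s}}+C\kappa^s\|\psi g_2\|_{L_2},\qquad\kappa^s\|g_2\|_{L_2}\le\|g\|.\qquad\square$$

## Appendix B

**The limit $\kappa\to0$.** Let $s=m$ be an integer and let $d\le2$. Let

$$J_m(g)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int(\partial^\alpha g)^2$$

be the spline penalty. The matrix S is determined by

$$c^T(I-S)c=\inf_{g\in H}\Big\{\sum_j(c_j-g(x_j))^2+\tau^2\|g\|^2\Big\}.$$

As $\kappa\downarrow0$, $\|g\|^2$ decreases to $J_m(g)$. The right side thus converges to the infimum over $W_2^m(\mathbb R^d)$ with penalty $J_m$. It remains to show that this equals the infimum over all g with $J_m(g)<\infty$, which defines the spline.

Smooth functions of compact support are dense for the seminorm $J_m^{1/2}$. By the Poincaré and Sobolev inequalities, any such g can therefore be approximated, both in this seminorm and at the design points, by a smooth function of compact support plus a polynomial P of degree less than m.

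Replace P by $P(x)\zeta(\log|x|/\log R)$, where ζ is smooth and equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. For large R the values at the design points are unchanged. The derivatives of order m are supported in $R\le|x|\le R^2$, where they are $O(1/(|x|\log R))$. For $d\le2$ their squared integral tends to zero, so the two infima agree. The same argument applies to each $S^W$. □
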